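# HOW PRECISE MUST HARDWARE NEURONS BE? THE STANDARD SIGMOIDS ARE THE WORST, AND A STAIRCASE IS THE BEST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich and Sirisaengtaksin showed that 3-layer networks remain universal approximators when every neuron and every coefficient is manufactured with an error of up to $\delta$, provided that $\delta$ is small enough. We determine how small $\delta$ must be to approximate all Lipschitz controls of $n\ge2$ variables within $\varepsilon$, when any number of neurons may be used.

- First, we find this accuracy for every Lipschitz sigmoid, up to logarithmic factors, in terms of polynomial approximation of the sigmoid itself.
- Second, we show that the exponent $\kappa$ in $\delta=\varepsilon^{\kappa+o(1)}$ depends on the sigmoid, and that its possible values fill exactly the interval $[\frac34(n+1),\,n+1]$. The logistic function and the other standard smooth sigmoids have the worst value. An explicit real-analytic staircase has the best.

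For the logistic neuron and for the best neuron, we find the exponent in every dimension and for every order of smoothness.

## 1. INTRODUCTION

### 1.1. Neural controllers are built from imprecise parts

A 3-layer network of ideal neurons can approximate any continuous control on a compact set of states (Cybenko, 1989; Hornik et al., 1989). A manufactured network differs from its blueprint in every component. Adding neurons improves the blueprint, but each new neuron is also a new source of error.

### 1.2. Sufficiently good parts are enough

Kreinovich and Sirisaengtaksin (1993) describe this situation by a *design*: a network together with a tolerance $\delta$. The design must work for all errors within the tolerance. They prove that suitable designs exist for functions, for functionals and for universal control strategies. Their theorems do not give the size of $\delta$.

### 1.3. How good must the parts be, and which neuron should be manufactured?

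All sigmoids are universal, and each of them can imitate a step. One might therefore expect the choice of a sigmoid to affect only constant factors. In fact it changes the exponent. For Lipschitz controls of $n\ge2$ variables we obtain the following tolerances, up to factors $\varepsilon^{o(1)}$.

| Neuron | Necessary and sufficient $\delta$ |
|---|---|
| logistic, tanh, arctangent, Gaussian distribution function | $\varepsilon^{n+1}$ |
| ramp (clipped ReLU) | $\varepsilon^{(3n+5)/4}$ |
| staircase of Section 6, best among all sigmoids | $\varepsilon^{(3n+3)/4}$ |

All three lines follow from one formula that holds for every sigmoid.

### 1.4. How the paper is organized

Section 2 recalls the hardware model, and Section 3 discusses the known quantitative results. Section 4 gives the general formula. Sections 5 and 6 describe the worst, the best and the intermediate neurons. The proofs are collected in Section 7.

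## 2. KNOWN RESULT: HARDWARE NEURONS ARE UNIVERSAL APPROXIMATORS

The states form the closed unit ball $B\subset\mathbb R^n$, and there is one control output. Two functions are *$\varepsilon$-close* if they differ by at most $\varepsilon$ on $B$.

**Definition 1.** A *sigmoid* is a non-decreasing Lipschitz function $s:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *network* is an expression
$$g(x)=\sum_{k=1}^K\beta_k\,s(w_k\cdot x+b_k).$$

**Definition 2.** A *design* consists of a network and numbers $X,\delta>0$ with $s(-X)\le\delta$ and $s(X)\ge1-\delta$. Let $s_X$ equal $s$ on $[-X,X]$, $0$ to the left of this interval, and $1$ to the right. An *implementation* is obtained by changing each $\beta_k$, $w_{ki}$ and $b_k$ by at most $\delta$, and replacing $s$ in the $k$-th neuron by any $\tilde s_k$ with $|\tilde s_k-s_X|\le\delta$. The design *$\varepsilon$-approximates* $f$ if all its implementations are $\varepsilon$-close to $f$.

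**THEOREM** (Sirisaengtaksin & Kreinovich, 1993). *For every continuous $f$ and every $\varepsilon>0$, some design $\varepsilon$-approximates $f$.*

*Comment.* Definition 2 restates Definitions 3–6 of (Kreinovich & Sirisaengtaksin, 1993). The errors are absolute and worst-case, and the coefficients and $X$ may be arbitrarily large. We allow $s$ to take the values 0 and 1 in order to include the ramp. We add the Lipschitz condition in order to control the errors in $w_k$ and $b_k$.

## 3. KNOWN APPROXIMATION RATES DO NOT DETERMINE THE NECESSARY PRECISION

**Definition 3.** For $r>0$, let $H^r$ consist of the functions on $\mathbb R^n$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by 1, those of the last order being Hölder with exponent $r-\lceil r\rceil+1$ and constant 1. Thus $H^1$ is the class of Lipschitz controls.

**Definition 4.** The *necessary precision* $Q_s(\varepsilon)$ is the infimum of $1/\delta$ over all $\delta$ such that each $f\in H^r$ is $\varepsilon$-approximated by some design with tolerance $\delta$. If $Q_s(\varepsilon)=\varepsilon^{-\kappa+o(1)}$ as $\varepsilon\to0$, we call $\kappa=\kappa(s)$ the *precision exponent* of $s$.

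**Definition 5.** The *weight* and the *activity* of a network are
$$W=\sum_k|\beta_k|,\qquad A=\max_{x\in B}\sum_k s(w_k\cdot x+b_k).$$

Errors in the neurons are amplified by $W$, and errors in the coefficients $\beta_k$ are amplified by $A$. So both must be kept small.

Much is known about $K$ and $W$ (Mhaskar, 1996; Maiorov & Meir, 2000; Bach, 2017; Siegel & Xu, 2021; Mao et al., 2024; Fu & Wang, 2026). The closest result is that of Yang and Zhou (2023). For the step function and $r<(n+1)/2$, they attain
$$K=O(\varepsilon^{-n/r}),\qquad W=O(\varepsilon^{1-(n+1)/(2r)}),$$
and both orders are optimal up to logarithms. For $r=1$, these estimates suggest an exponent somewhere between $(n+1)/2$, if only $W$ is counted, and $n+1$, if $A$ is bounded by $K$. They cannot locate it, since a network may have many neurons and little activity.

Activity is an analog version of the energy complexity of threshold circuits (Uchizawa et al., 2006). The effect of faults on a given network has also been studied (e.g., Piuri, 2001). We know of no earlier determination of $Q_s$, or of the trade-off between $W$ and $A$ on $H^r$, even for the logistic function.

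## 4. THE NECESSARY PRECISION CAN BE READ OFF THE SIGMOID: MAIN RESULT

### 4.1. How to describe a piece of a sigmoid

**Definition 6.** A *window* is an interval $I=[t-h,t+h]$ with $h>0$. Its *level* is $a(I)=s(t+2h)$. Its *non-polynomiality* of order $R$ is
$$E_R(I)=\min_{\deg P\le R}\Big(\frac1{2h}\int_I|s-P|^2\Big)^{1/2}.$$
For $R\ge1$, put
$$\Phi_s(R)=\inf_I\Big(R^{n+r}a(I)+\frac{R^{n/2}}{E_R(I)}\Big).$$
The expression in parentheses is the *cost* of $I$. It is infinite when $E_R(I)=0$. The function $\Phi_s$ is non-decreasing.

**Notation.** We write $L=\ln(1/\varepsilon)$ and $\sigma(t)=1/(1+e^{-t})$. Positive constants $c,C$ depend only on $n,r,s$ and on explicitly fixed parameters, and $\asymp$ means equality up to such constants. All statements concern sufficiently small $\varepsilon$, or sufficiently large $R$ and $D$.

### 4.2. The main result

**THEOREM 1.** *Let $s$ be any sigmoid, and let $0<r\le n/2$. Then*
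$$cL^{-1}\,\Phi_s(c\,\varepsilon^{-1/r})\ \le\ Q_s(\varepsilon)\ \le\ CL^7\,\Phi_s(CL\,\varepsilon^{-1/r}).$$
*The lower bound holds for all $r>0$.*

*Remark.* An ideal neuron is universal exactly when it is not a polynomial (Leshno et al., 1993). Theorem 1 says that a hardware neuron is tolerant exactly when it is far from polynomials in a place where its output is still small.

### 4.3. The whole trade-off between weight and activity

The next result does not involve $\delta$, so it does not depend on all components having the same tolerance.

**THEOREM 2.** *Fix $M>0$, and put $R=\varepsilon^{-1/r}$.*

*(a) Suppose that every $f\in H^r$ is $\varepsilon$-close to a network of activity at most $A$ and weight at most $W$, where $W\le\varepsilon^{-M}$. Then some window $I$ satisfies*
$$A\ge cL^{-1}R^n a(I),\qquad W\ge cL^{-1/2}R^{n/2-r}/E_{cR}(I).$$

*(b) Let $r\le n/2$, and let $I$ be a window with $E_{CLR}(I)\ge\varepsilon^M$. Then every $f\in H^r$ is $\varepsilon$-close to a network with $K\le CL^7R^n$ and*
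$$A\le CL^7R^na(I),\qquad W\le CL^2R^{n/2-r}/E_{CLR}(I).$$

*Remark.* In particular, mixing neurons that work on different parts of the sigmoid gains only logarithms. One window is enough.

## 5. THE STANDARD SIGMOIDS ARE THE WORST ONES

**Definition 7.** A sigmoid has an *analytic tail* if, for some $t_0$ with $s(t_0)>0$ and some $\theta\in(0,\pi/2]$, its restriction to $(-\infty,t_0)$ extends to a bounded holomorphic function on the sector $|\arg(t_0-z)|<\theta$.

The logistic function, the Gaussian distribution function, and the rescaled functions $\tanh t$, $\arctan t$ and $t/(1+|t|)$ all have this property, with $t_0=-2$ and $\theta=\pi/4$.

**THEOREM 3.**

*(a) If $r\le n/2$, every sigmoid satisfies $Q_s(\varepsilon)\le L^C\varepsilon^{-1-n/r}$.*

*(b) If $s$ has an analytic tail, then $Q_s(\varepsilon)\ge cL^{-1}\varepsilon^{-1-n/r}$ for all $n\ge1$ and $r>0$.*

*(c) For all $n\ge1$ and $r>0$, we have $\kappa(\sigma)=1+n/r$.*

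## 6. A STAIRCASE IS THE BEST SIGMOID

### 6.1. Motivation: small steps lower the activity

Suppose that full-height steps are replaced by steps of height $a$. Then $A$ is multiplied by $a$ and $W$ is divided by $a$, so the two can be balanced. A logistic neuron cannot make a small step, because its tail is too smooth. A sigmoid that switches off in a sequence of shrinking steps can.

### 6.2. One neuron is optimal for all dimensions and all orders of smoothness

Put
$$\kappa_*=\max\Big\{1,\ \frac12+\frac{3n+1}{4r}\Big\},\qquad s_*(t)=\sum_{j\ge1}2^{-j}\sigma\big(t+4^{j^2}\big).$$
The sigmoid $s_*$ is real-analytic and strictly increasing.

**THEOREM 4.** *Let $n\ge1$ and $r>0$. Every sigmoid satisfies $Q_s(\varepsilon)\ge cL^{-1}\varepsilon^{-\kappa_*}$, and $\kappa(s_*)=\kappa_*$.*

*Remark.* For $r\ge(3n+1)/2$, a network of such neurons is essentially as accurate as its individual parts. For the logistic neuron, this happens for no finite $r$.

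### 6.3. All intermediate exponents occur

**THEOREM 5.** *(a) For $r\le n/2$, the set of precision exponents is exactly $[\kappa_*,\,1+n/r]$. More precisely, if $\frac{n-1}4+\frac r2\le\gamma\le\frac{n-1}2+r$, then*
$$s_\gamma(t)=(2^\gamma-1)\sum_{j\ge1}2^{-\gamma j}\sigma(t+2^j)$$
*has exponent $(n+1+2\gamma)/(2r)$.*

*(b) For $r=1$ and $n\ge2$, the ramp $\min\{1,\max\{0,t\}\}$ has exponent $(3n+5)/4$.*

## 7. PROOFS

### 7.1. Where the tools come from

The lower bound combines an entropy count, in the tradition of Maiorov and Meir (2000), with Maurey's sampling argument (Pisier, 1981). Polynomial approximation of analytic neurons under weight constraints is also used by Attali (2026).

The upper bound has three steps. Lemma 3 is the ridgelet reconstruction formula (Murata, 1996; Candès, 1999; Sonoda & Murata, 2017), with the analyzing function made from a piece of the sigmoid itself. Lemma 4 uses Christoffel-function sampling and repeated sampling of residuals (cf. Cohen & Migliorati, 2017; Krieg, 2019). Lemma 5 uses the point-selection device familiar from blow-up arguments in geometric analysis.

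### 7.2. Two preliminary lemmas

We use two classical facts about polynomials of degree at most $R$ on $[-1,1]$ (see DeVore & Lorentz, 1993).

- **(P1)** Uniformly in $t\in[-1,1]$, the $L^2$-distance from these polynomials is $O(R^{-1/2})$ for the step $1_{z>t}$, and $O(R^{-3/2})$ for $(z-t)_+$. For $t=0$ both orders are exact. (The upper bounds follow by substituting $z=\cos\vartheta$, and the lower bounds from the Legendre expansions.)
- **(P2)** If a function is holomorphic and bounded by $C$ within distance $\eta\le1$ of $[-1,1]$, its uniform distance from these polynomials is $O(\eta^{-1}e^{-c\eta R})$.

**Lemma 1.** *For every sigmoid, $E_R(I)\le CR^{-1/2}\max_I s$ and*
$$cR^{(3n+1)/4+r/2}\le\Phi_s(R)\le CR^{n+r}.$$

*Proof.* On $I$, the function $s$ is a constant plus a mixture of steps of total mass at most $\max_I s\le a(I)$. So (P1) gives the first claim. It follows that the product of the two terms of the cost is at least $cR^{n+r+(n+1)/2}$, which gives the lower bound.

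For the upper bound, take $I=[-h,h]$ and let $h\to\infty$. Then $s(hz)$ tends to a step in $L^2[-1,1]$. By (P1), the cost is eventually at most $R^{n+r}+CR^{(n+1)/2}$. Q.E.D.

**Lemma 2.** *(a) If a design $\varepsilon$-approximates $f$, then its network is $\varepsilon$-close to $f$, and $W,A\le\varepsilon/\delta$.*

*(b) If a network is $\varepsilon$-close to $f$ and*
$$1/\delta\ge C\big((W+A)/\varepsilon+\sqrt{K/\varepsilon}\big),$$
*then any design with this network and this $\delta$ $2\varepsilon$-approximates $f$.*

*Proof.* (a) Since $|s-s_X|\le\delta$, the network itself is an implementation. The two implementations with neurons $s_X\pm\delta\,\mathrm{sign}\,\beta_k$ differ by $2\delta W$. The two with neurons $s$ and coefficients $\beta_k\pm\delta$ differ by $2\delta A$ at some point. Neither difference can exceed $2\varepsilon$.

(b) In any implementation, the output of each neuron changes by at most $C\delta$, because $s$ is Lipschitz and $|\tilde s_k-s|\le2\delta$. So the output of the network changes by at most $C\delta W+\delta A+C\delta^2K$. Q.E.D.

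### 7.3. Proof of Theorem 2(a)

We work in $L^2(B/4)$ with normalized Lebesgue measure. We first find a control that is far from every sum of a polynomial and a small network. Then we compress the network that approximates this control.

**1°. The test functions.** For an integer $q$, place in $B/4$ a collection of $N=q^n$ disjointly supported copies of a smooth bump, of width $c/q$ and height $cq^{-r}$. Their $2^N$ signed sums belong to $H^r$ and have a common norm $\rho=c_0q^{-r}$. Two sums that differ in $d$ signs are at distance $2\rho\sqrt{d/N}$.

Choose the largest $q$ with $\rho\ge12\varepsilon$, so that $q\asymp R$. Let $U$ be the space of polynomials in $x$ of degree at most $q/50$. Then $\dim U\le N/40$.

**2°. For any $g$, at most a fraction $e^{-N/16}$ of the sums lie within $3\varepsilon$ of $g+U$.**

Indeed, the projections of the sums onto $g+U$ lie in a ball of radius $\rho$ in this affine space. That ball is covered by at most $9^{N/40}$ balls of radius $\rho/4$. Since $3\varepsilon\le\rho/4$, the sums in question are covered by as many balls of radius $\rho/2$.

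Two sums in one such ball differ in at most $N/4$ signs. By Hoeffding's inequality, the ball contains at most a fraction $e^{-N/8}$ of all the sums. Finally, $9^{N/40}e^{-N/8}\le e^{-N/16}$.

**3°. A hard control.** Since $s$ is monotone, the class of functions $s(w\cdot x+b)$ has pseudo-dimension at most $n+1$. A $[0,1]$-valued class of pseudo-dimension $d$ has $\eta$-nets of size at most $C_d\,\eta^{-2d}$ in $L^2$ of any probability measure (Haussler, 1995).

Consider the networks with at most $2K_0\le2N$ neurons and weight at most $\varepsilon^{-M}$. Replace their neurons by elements of a net with $\eta=\varepsilon^{M+1}/2$, and round their coefficients to multiples of $\varepsilon/(4K_0)$. This gives an $\varepsilon$-net of size at most $e^{C_1K_0L}$, where we may assume $C_1\ge1$.

Take $K_0=\lfloor N/(32C_1L)\rfloor\asymp R^n/L$. By 2°, one of the sums, say $f$, satisfies
$$\operatorname{dist}(f,\,g+U)>2\varepsilon\quad\text{for all these networks }g.\tag{1}$$

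**4°. Most neurons are quiet.** Take a network that is $\varepsilon$-close to $f$, with weight at most $W$ and activity at most $A$. Neurons with $w_k=0$ belong to $U$ and can be ignored. For the others, put
$$I_k=[\,b_k-|w_k|/4,\ b_k+|w_k|/4\,].$$
The inequality $w_k\cdot x\ge|w_k|/2$ holds on a fixed fraction of $B$, and there the output of the neuron is at least $a(I_k)$. Averaging over $B$ gives $\sum_k a(I_k)\le C_2A$.

Call a neuron *quiet* if $a(I_k)\le C_2A/K_0$. At most $K_0$ neurons are not quiet.

**5°. Compressing the quiet neurons.** Let $E$ be the largest value of $E_{q/50}(I_k)$ among the quiet neurons, with $E=0$ if there are none. For $x$ uniform in $B/4$, the variable $w_k\cdot x+b_k$ lies in $I_k$ and has density at most $C/|I_k|$. So the projection of each quiet neuron onto $U^\perp$ has norm at most $CE$.

Let $W'\le W$ be the weight of the quiet part. Draw $K_0$ quiet neurons independently with probabilities $|\beta_k|/W'$, and give each the coefficient $W'\,\mathrm{sign}\,\beta_k/K_0$. (If $W'=0$, draw none.) This is an unbiased estimate of the quiet part, and its mean square error modulo $U$ is at most $(CWE)^2/K_0$.

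Fix an outcome with at most this error, and restore the neurons that are not quiet. We obtain a network to which (1) applies. Therefore
$$2\varepsilon<\varepsilon+CWE/\sqrt{K_0}.$$
So $E>0$, and the quiet window at which $E$ is attained satisfies both required inequalities. Q.E.D.

### 7.4. Proof of Theorem 2(b)

**1°. Smoothing the neuron.** We use $\hat u(\xi)=\int u(y)e^{-i\xi\cdot y}dy$. Fix a real even Schwartz function $p$ on $\mathbb R$ such that $\hat p=1$ on $[-1,1]$ and $\hat p=0$ outside $[-2,2]$. Let $S_T$ be convolution with $Tp(T\cdot)$, and put $\Delta_T=S_{2T}-S_T$. The multiplier of $\Delta_T$ is supported in $T\le|\tau|\le4T$.

A *profile* is a continuous non-decreasing function $\varphi:\mathbb R\to[0,1]$. Since $\|\varphi(\cdot+y)-\varphi\|_2^2\le|y|$, we have
$$\|\varphi-S_T\varphi\|_{L^2(\mathbb R)}\le CT^{-1/2}.\tag{2}$$
Bernstein's inequality for band-limited functions gives $|(S_T\varphi)^{(j)}|\le C(2T)^j$. Hence the Taylor polynomial $P$ of $S_T\varphi$ at 0, of degree $\lfloor100T\rfloor$, satisfies
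$$|S_T\varphi-P|\le C2^{-T}\quad\text{on }[-7,7].\tag{3}$$
The constants here and in Lemmas 3–5 do not depend on the profile.

**2°. Smoothing the control.** Given $f\in H^r$, let $F$ be its product with a fixed smooth cutoff that equals 1 on $B$ and is supported in $2B$. Fix a real Schwartz function $k$ on $\mathbb R^n$ such that $\hat k=1$ near 0 and $\hat k$ is supported in $B$. Put $f_R=F*R^nk(R\cdot)$.

All moments of $k$ of positive order vanish, so Taylor's formula gives
$$\|F-f_R\|_\infty+\|F-f_R\|_2\le CR^{-r}.$$
In particular, $\int_{|\xi|>T}|\hat F|^2\le CT^{-2r}$ for $T\ge1$. With $\|u\|_*^2=\int(1+|\xi|^n)|\hat u|^2d\xi$, we obtain
$$\|f_R\|_*\le CR^{n/2},\qquad\|f_R-f_{R/2}\|_*\le CR^{n/2-r}.\tag{4}$$
Summing over dyadic shells also gives
$$\|f_R\|_*\le CR^{n/2-r}\sqrt{\ln R}\quad\text{if }r\le n/2.\tag{5}$$

**3°. An integral of neurons.** Let $\mu$ be the probability measure on $B\times[-4,4]$ given by
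$$d\mu=\frac{dw\,db}{Z\,(|w|^n+R^{-n})}.$$
Here $Z\le C\ln R$. Write $\varphi_x(w,b)=\varphi(w\cdot x+b)$.

**Lemma 3.** *Fix $M$. Let $\varphi$ be a profile with $m=\|\Delta_R\varphi\|_{L^2[-1,1]}\ge R^{-M}$, and let $u$ be $f_R$ or $f_R-f_{R/2}$. Then there is $\alpha\in L^2(\mu)$ such that*
$$\|\alpha\|\le C\sqrt{\ln R}\,\frac{\|u\|_*}{m},\qquad\Big|u(x)-\int\alpha\varphi_x\,d\mu\Big|\le CR^{-M}\quad(x\in B).$$

*Proof.* Put $v=1_{[-1,1]}\Delta_R\varphi$. Define a real Schwartz function $\psi$ by $\hat\psi(\tau)=|\tau|^n\widehat{\Delta_Rv}(\tau)$, and set
$$\alpha_0(w,b)=(2\pi)^{-n}m^{-2}\int u(y)\,\psi(w\cdot y+b)\,dy.$$
The Fourier transform of $\alpha_0$ in $b$ is $(2\pi)^{-n}m^{-2}\hat\psi(\tau)\hat u(-\tau w)$. It vanishes for $|w|>1$. Fourier inversion and the substitution $\xi=-\tau w$ give
$$\int\alpha_0(w,z-w\cdot x)\,dw=m^{-2}u(x)\,\Delta_Rv(z).$$
Multiply by $\varphi(z)$ and integrate. Since $\int\varphi\,\Delta_Rv=\int v\,\Delta_R\varphi=m^2$, we get
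$$\iint\alpha_0\,\varphi_x\,dw\,db=u(x).$$
We have $|\tau|\asymp R$ on the support of $\hat\psi$, and $\|v\|_2=m$. So Plancherel's theorem and the same substitution give
$$\iint\alpha_0^2\,(|w|^n+R^{-n})\,dw\,db\le Cm^{-2}\|u\|_*^2.$$
Thus $\alpha=Z(|w|^n+R^{-n})\alpha_0$ has the required norm.

It remains to discard $|b|>4$. We have $\|u\|_1\le C$ and $|\psi|\le CmR^{n+1}$. The kernels are Schwartz, so for every $j$ and every $t\ge1/2$,
$$\int_{|y|>2+t}|u|\le C_j(Rt)^{-j},\qquad|\psi(z)|\le C_jmR^{n+1}(Rt)^{-j}\quad(|z|\ge1+t).$$
If $|w|\le1$ and $|b|=3+2t$, then every $y$ satisfies $|y|>2+t$ or $|w\cdot y+b|\ge1+t$. Hence $|\alpha_0(w,b)|\le C_jm^{-1}R^{n+1}(Rt)^{-j}$. For large $j$, the integral of this bound over $|w|\le1$, $|b|>4$ is at most $CR^{-M}$. Q.E.D.

**4°. Replacing the integral by a sum.** The next lemma shows that only the non-polynomial part of the profile causes a sampling error.

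**Lemma 4.** *Fix $M$. Let $\varphi$ be a profile, $D$ an integer, and $\nu\ge D^{-M}$. Suppose that a polynomial $P$ of degree at most $D$ satisfies*
$$\|\varphi-P\|_{L^2[-6,6]}\le\nu,\qquad\|\varphi-P\|_{L^\infty[-6,6]}\le\nu\sqrt D.$$
*Then for every $\alpha\in L^2(\mu)$ there are at most $CD^n\ln D$ points $\omega_k\in B\times[-4,4]$, and coefficients with $\sum|\beta_k|\le3\|\alpha\|$, such that*
$$\Big|\int\alpha\varphi_x\,d\mu-\sum_k\beta_k\varphi_x(\omega_k)\Big|\le C\|\alpha\|\,\nu D^{-n/2}\ln D\quad(x\in B).$$

*Proof.* Assume that $\|\alpha\|=1$, and put $N=(2D)^n$.

*4.1°. One round of sampling.* Expanding in powers of $x$ shows that the functions $(w,b)\mapsto P(w\cdot x+b)$ span a space $V\subset L^2(\mu)$ of dimension at most $N$. Let $(v_i)$ be an orthonormal basis of $V$, let $\Pi$ be the orthogonal projection onto $V$, and put $\chi=\sum v_i^2$.

Let $\rho$ be the probability density, with respect to $\mu$, that is proportional to $1+\alpha^2+\chi/N$. The normalizing constant is at most 3. Therefore
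$$|\alpha|/\rho\le\tfrac32,\qquad\alpha^2/\rho\le3,\qquad|\alpha|\sqrt\chi/\rho\le\tfrac32\sqrt N.\tag{6}$$
Draw $48N$ independent points $\omega_k$ from $\rho\mu$, and put
$$\beta_k=\frac{\alpha(\omega_k)}{48N\rho(\omega_k)},\qquad\Lambda(u)=\int\alpha u\,d\mu-\sum_k\beta_ku(\omega_k).$$
Then $\sum|\beta_k|\le3/2$, $\mathbb E\Lambda(u)=0$ and $\mathbb E\Lambda(u)^2\le\|u\|^2/(16N)$.

The function $\alpha'=\sum_i\Lambda(v_i)v_i$ has $\mathbb E\|\alpha'\|^2\le1/16$. So $\|\alpha'\|\le1/2$ with probability at least $3/4$. Also,
$$\Lambda(\varphi_x)-\int\alpha'\varphi_x\,d\mu=\Lambda(\varphi_x-\Pi\varphi_x).\tag{7}$$

*4.2°. The error at one state.* Call $u$ *small* if $\|u\|\le\nu$ and $|u|\le3\nu(\sqrt N+\sqrt\chi)$. For such $u$, by (6), the random variable $\alpha u/\rho$ has second moment at most $3\nu^2$ and is bounded by $9\nu\sqrt N$. Bernstein's probability inequality gives, for $\lambda\ge1$,
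$$\Pr\big(|\Lambda(u)|>C\lambda\nu/\sqrt N\big)\le2e^{-\lambda}.\tag{8}$$
The same holds with $|\alpha|$ and $|\beta_k|$ in place of $\alpha$ and $\beta_k$.

Let $d_x(w,b)=(\varphi-P)(w\cdot x+b)$. Under $\mu$, the variable $b$ is uniform and independent of $w$, so $\|d_x\|\le\nu$. Moreover, $|d_x|\le\nu\sqrt D$ and $|\Pi d_x|\le\nu\sqrt\chi$. Thus $\varphi_x-\Pi\varphi_x=d_x-\Pi d_x$ is small.

*4.3°. The error at all states.* Put $h=D^{-M'}$, where $M'$ is a large constant, and
$$o_x(w,b)=\varphi(w\cdot x+b+h)-\varphi(w\cdot x+b-h).$$
By monotonicity, $|\varphi_{x'}-\varphi_x|\le o_x$ whenever $|x'-x|\le h$. Also,
$$\|o_x\|^2\le\int o_x\,d\mu\le h\le\nu^2/N.$$
Markov's inequality for $P'$ gives
$$o_x\le2\nu\sqrt D+ChD^2(1+\nu\sqrt D)\le3\nu\sqrt D.$$
So $o_x$ is small too.

Apply (8), with $\lambda=C\ln D$, at all points $x$ of an $h$-net of $B$ of size at most $(3/h)^n$. With positive probability, $\|\alpha'\|\le1/2$ and, at every point of the net,
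$$|\Lambda(\varphi_x-\Pi\varphi_x)|+\sum_k|\beta_k|\,o_x(\omega_k)\le C\nu N^{-1/2}\ln D.$$
When $x$ is moved by at most $h$, the left side of (7) changes by at most
$$\int(|\alpha|+|\alpha'|)\,o_x\,d\mu+\sum_k|\beta_k|\,o_x(\omega_k).$$
Consequently, on all of $B$,
$$\Big|\int\alpha\varphi_x\,d\mu-\sum_k\beta_k\varphi_x(\omega_k)-\int\alpha'\varphi_x\,d\mu\Big|\le C\nu N^{-1/2}\ln D.$$

*4.4°. Iteration.* Repeat the construction with $\alpha'$ in place of $\alpha$, and so on. The bounds for the weight and the error are halved in each round. After $C\ln D$ rounds, the remaining integral is at most $\nu N^{-1/2}$ and can be dropped. Q.E.D.

**5°. Choosing the profile.** Lemma 3 needs a large $m$, and Lemma 4 needs a small $\nu$. We now find a piece of the sigmoid on which these two numbers are comparable, without raising the level.

**Lemma 5.** *For every $M$ there is $C_0$ with the following property. If $E=E_{C_0R\ln R}(I)\ge R^{-M}$, then there are a profile $\varphi(z)=s(t_1+h_1z)$ and a polynomial $P$ of degree at most $100R$ such that*
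$$\varphi(7)\le a(I),\qquad m:=\|\Delta_R\varphi\|_{L^2[-1,1]}\ge cE/\ln R,$$
$$\|\varphi-P\|_{L^2[-6,6]}\le Cm\ln R,\qquad\|\varphi-P\|_{L^\infty[-6,6]}\le Cm\sqrt R\ln R.$$

*Proof.* Let $u$ be $s$ rescaled so that $I$ becomes $[-1,1]$. Then $u(2)=a(I)$. Put $T_0=C_0R\ln R/100$, with $C_0\ge100$ to be chosen, and
$$m(t,T)^2=\frac TR\int_{|y-t|\le R/T}|\Delta_Tu(y)|^2dy.$$
These numbers are bounded by an absolute constant.

*5.1°. A starting point.* By (2) and (3), for every integer $J\ge1$,
$$E\le C2^{-T_0}+\sum_{j=0}^{J-1}\|\Delta_{2^jT_0}u\|_{L^2[-1,1]}+C2^{-J/2}.$$
Taking $J=\lceil C\ln R\rceil$, we find $T\ge T_0$ with $\|\Delta_Tu\|_{L^2[-1,1]}\ge cE/\ln R$. Cover $[-1,1]$ by at most $2T/R$ intervals of half-length $R/T$ with centers in $[-1,1]$. One of the centers $t$ satisfies $m(t,T)\ge cE/\ln R$.

*5.2°. Improving it.* As long as possible, replace $(t,T)$ by a pair $(t',2^jT)$ such that $j\ge0$ is an integer,
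$$|t'-t|\le7R/T,\qquad m(t',2^jT)>2m(t,T).$$
This can happen at most $C\ln R$ times, with $C$ independent of $C_0$. Each move changes $t$ by at most $7R/T_0$. So for large $C_0$, the final pair satisfies $t+7R/T\le2$.

Put $\varphi(z)=u(t+zR/T)$. Then $m=m(t,T)$, and the first two claims hold.

*5.3°. The higher frequencies.* Put $\varphi_j=\Delta_{2^jR}\varphi$. Since no further move is possible,
$$2^j\int_{|y-z|\le2^{-j}}\varphi_j(y)^2\,dy\le4m^2\qquad(j\ge0,\ |z|\le7).\tag{9}$$
Summing over a partition of $[-7,7]$ gives $\|\varphi_j\|_{L^2[-7,7]}\le Cm$.

Next, $\varphi_j=S_{2^{j+2}R}\varphi_j$. In this convolution at a point $z\in[-7,7]$, the region $|y-z|\le2^{-j}$ contributes at most $Cm\sqrt R$, by (9) and the Cauchy–Schwarz inequality. The rest contributes at most $C\int_{|y|>4R}|p|\le Cm$. So $|\varphi_j|\le Cm\sqrt R$ on $[-7,7]$.

*5.4°. The polynomial.* Let $P$ be the polynomial that (3) gives for $S_R\varphi$. On $[-7,7]$ we have $|P|\le C$, and hence $|P'|\le CR^2$.

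Put $\eta=mR^{-2}\le1$. Choose $T'=2^JR$, with $J\le C\ln R$, so that $(\eta T')^{-1/2}\le m$. Write
$$\varphi-P=(S_R\varphi-P)+\sum_{j=0}^{J-1}\varphi_j+(\varphi-S_{T'}\varphi).$$
The $L^2$ bound follows from (2), (3) and 5.3°.

For $|z|\le6$, monotonicity places $\varphi(z)$ between the averages of $\varphi$ over $[z-\eta,z]$ and over $[z,z+\eta]$. By the same decomposition, each average differs from $P(z)$ by at most
$$CR^2\eta+C2^{-R}+CJm\sqrt R+C(\eta T')^{-1/2}\le Cm\sqrt R\ln R.$$
Q.E.D.

**6°. End of the proof.** Apply Lemmas 5, 3 and 4, with $M$ suitably enlarged, at the frequency $R'=C'\varepsilon^{-1/r}$. In them, take
$$u=f_{R'},\qquad\nu=CmL,\qquad D=\lceil R'L^{6/n}\rceil\ge100R'.$$
By (5), $\|\alpha\|\le CL(R')^{n/2-r}/m$. The sampling error is therefore at most
$$CL^3(R')^{n/2-r}D^{-n/2}\le C(R')^{-r}.$$
The errors of smoothing and of Lemma 3 obey the same bound. For small $\varepsilon$ these constants do not depend on $C'$, so a large $C'$ makes the total error at most $\varepsilon$.

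The resulting sum has at most $CL^7R^n$ terms. Each $\varphi(w_k\cdot x+b_k)$ is a neuron with sigmoid $s$, and its output on $B$ is at most $\varphi(5)\le a(I)$. The weight is at most $3\|\alpha\|\le CL^2R^{n/2-r}/E_{CLR}(I)$. Q.E.D.

### 7.5. Proof of Theorem 1

Put $R=\varepsilon^{-1/r}$ and $M=1+n/r$.

**1°. The lower bound.** Suppose that tolerance $\delta$ suffices for all $f\in H^r$. If $\varepsilon/\delta>\varepsilon^{-M}$, then $1/\delta\ge R^{n+r}\ge c\Phi_s(R)$ by Lemma 1. Otherwise, Lemma 2(a) lets us apply Theorem 2(a) with $W=A=\varepsilon/\delta$. The window it provides shows that $\Phi_s(cR)\le CL/\delta$.

**2°. The upper bound.** Let $R_1=CLR$ be the order that appears in Theorem 2(b). Choose a window whose cost at $R_1$ is at most $2\Phi_s(R_1)$. By Lemma 1,
$$E_{R_1}(I)\ge cR_1^{-n/2-r}\ge\varepsilon^M.$$
So Theorem 2(b) gives networks with $(W+A)/\varepsilon\le CL^7\Phi_s(R_1)$. By Lemma 1 again,
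$$\sqrt{K/\varepsilon}\le CL^{7/2}R^{(n+r)/2}\le CL^7\Phi_s(R_1).$$
Lemma 2(b) now yields $Q_s(2\varepsilon)\le CL^7\Phi_s(R_1)$. It remains to replace $\varepsilon$ by $\varepsilon/2$. Q.E.D.

### 7.6. Proofs of Theorems 3 and 4

**1°. General bounds.** Theorem 1 and Lemma 1 give Theorem 3(a). They also give $Q_s(\varepsilon)\ge cL^{-1}\varepsilon^{-1/2-(3n+1)/(4r)}$. The control $f=1$ requires $W\ge1-\varepsilon$, so $Q_s(\varepsilon)\ge c/\varepsilon$ by Lemma 2(a). This proves the lower bound in Theorem 4.

**2°. Analytic tails.** Let $I=[t-h,t+h]$. If $t+2h\ge t_0$, the cost of $I$ is at least $s(t_0)R^{n+r}$. Otherwise, the complex neighborhood of $I$ of radius $h\sin\theta$ lies in the sector, and (P2) gives $E_R(I)\le Ce^{-cR}$. Hence $\Phi_s(R)\ge cR^{n+r}$, and Theorem 3(b) follows from Theorem 1.

**3°. Splitting the control.** It remains to construct networks for $s_*$ and $\sigma$, for arbitrary $r$. Fix a small $\eta>0$. Let $R_i=2^i\varepsilon^{-\eta}$, for $i$ from 0 to the first index with $R_i\ge C'\varepsilon^{-1/r}$. Put
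$$u_0=f_{R_0},\qquad u_i=f_{R_i}-f_{R_i/2}\quad(i\ge1).$$
There are $O(L)$ pieces, and for large $C'$ their sum is $\varepsilon/2$-close to $f$. By (4),
$$\|u_i\|_*\le C\varepsilon^{-r\eta}R_i^{n/2-r}.$$

**4°. One step of the staircase for each piece.** Write $R=R_i$. Choose $a=2^{-j}$ within a factor 2 of $R^{-(n-1)/4-r/2}$, and put $\varphi(z)=s_*(Rz-4^{j^2})$. Since $j\asymp\ln R$, the distance from the $j$-th step to the other steps exceeds any fixed power of $R$. So
$$\varphi(z)=a+a\,\sigma(Rz)+O(e^{-R})\quad\text{on }[-7,7].$$
It follows that, on $[-1,1]$, the function $\Delta_R\varphi(z)$ equals $a\,(\Delta_1\sigma)(Rz)$ up to an error smaller than any power of $1/R$. The function $\Delta_1\sigma$ is not identically zero, because $\widehat{\sigma'}(\tau)=\pi\tau/\sinh\pi\tau$ has no real zeros. Hence $m\ge caR^{-1/2}$.

The function $\sigma(Rz)$ is holomorphic and bounded by 1 for $|\mathrm{Im}\,z|\le1/R$. By (P2), Lemma 4 applies with $D=\lceil R^{1+\eta}\rceil$ and $\nu=R^{-M}$, for any fixed $M$.

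Since $R\ge\varepsilon^{-\eta}$, for large $M$ Lemmas 3 and 4 give a network that is $\varepsilon^2$-close to $u_i$. Its size, activity and weight satisfy
$$K_i\le CLR^{n(1+\eta)},\qquad A_i\le3aK_i,\qquad W_i\le CL\,\varepsilon^{-r\eta}R^{(n+1)/2-r}/a.\tag{10}$$

**5°. Adding the pieces.** By our choice of $a$, both $aR^n$ and $R^{(n+1)/2-r}/a$ are of order $R^{(3n+1)/4-r/2}$. So the sum of these networks is $\varepsilon$-close to $f$ and satisfies
$$(W+A)/\varepsilon\le\varepsilon^{-\kappa_*-O(\eta)},\qquad K\le\varepsilon^{-n/r-O(\eta)},$$
where the constants in $O(\eta)$ depend only on $n$ and $r$. Since $\frac12+\frac n{2r}\le\kappa_*$, Lemma 2(b) gives $Q_{s_*}(2\varepsilon)\le\varepsilon^{-\kappa_*-O(\eta)}$. As $\eta$ is arbitrary, Theorem 4 follows.

**6°. The logistic neuron.** Repeat 4° with $\varphi(z)=\sigma(Rz)$. Then (10) holds with $a=1$, so $W+A+K\le\varepsilon^{-n/r-O(\eta)}$. Lemma 2(b) and Theorem 3(b) give Theorem 3(c). Q.E.D.

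### 7.7. Proof of Theorem 5

**1°.** By Theorems 3(a) and 4, every exponent lies in $[\kappa_*,1+n/r]$. As $\gamma$ runs through its range, $(n+1+2\gamma)/(2r)$ runs through this interval. By Theorem 1, part (a) will follow from
$$\Phi_{s_\gamma}(R)=R^{(n+1)/2+\gamma+o(1)}.$$
We use two properties of $s_\gamma$. It is holomorphic and bounded in the strip $|\mathrm{Im}\,z|\le1$. Also, $s_\gamma(-h)\le Ch^{-\gamma}$ for $h\ge1$, as one sees by splitting the sum at $2^j=h/2$.

**2°. A good window.** Take the window with center $-2^j$ and half-length $h=2^{j-3}\in[C'R,2C'R)$, where $C'$ is large. Its level is at most $CR^{-\gamma}$. After rescaling the window to $[-1,1]$, the sigmoid becomes
$$\text{const}+(2^\gamma-1)2^{-\gamma j}\sigma(hz)+O(e^{-h}).$$
The $L^2$-distance from $\sigma(hz)$ to the step is at most $Ch^{-1/2}$. So for large $C'$, (P1) gives $E_R(I)\ge cR^{-\gamma-1/2}$. The cost is at most
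$$C\big(R^{n+r-\gamma}+R^{(n+1)/2+\gamma}\big),$$
and the second term dominates for our $\gamma$.

**3°. No window is much better.** Fix $\eta\in(0,1)$, and let $I=[t-h,t+h]$.

- If $t+2h\ge0$, the cost is at least $cR^{n+r}\ge cR^{(n+1)/2+\gamma}$.
- If $t+2h<0$ and $h\ge R^{1-\eta}$, Lemma 1 gives $E_R(I)\le Ch^{-\gamma}R^{-1/2}$. The cost is at least $cR^{(n+1)/2+\gamma(1-\eta)}$.
- If $h<R^{1-\eta}$, then (P2) gives $E_R(I)\le CR\exp(-cR^\eta)$. The cost exceeds every power of $R$.

This proves (a).

**4°. The ramp.** A window with $t+2h\ge1$ costs at least $R^{n+1}$. Any other window has $E_R(I)=0$ unless it contains 0. If it contains 0, then $h\le a(I)\le3h$. By (P1), $E_R(I)\le ChR^{-3/2}$, and this order is attained for $t=0$.

Up to constants, we must therefore minimize $R^{n+1}h+R^{(n+3)/2}/h$. The minimum is of order $R^{(3n+5)/4}\le R^{n+1}$, and this order is attained at the admissible value $h=\frac12R^{(1-n)/4}$. Theorem 1 gives (b). Q.E.D.

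## 8. CONCLUSIONS

It was known that sufficiently precise hardware neurons can implement any continuous control. We have found how precise they must be.

- For $r\le n/2$, which includes Lipschitz controls of two or more variables, the necessary precision is given for every sigmoid by the one-dimensional quantity $\Phi_s$, up to logarithms.
- In this range, the precision exponents fill the interval from $\frac12+\frac{3n+1}{4r}$ to $1+\frac nr$. The standard smooth sigmoids lie at its worst end.
- One real-analytic staircase has the best exponent for all $n$ and $r$.

We have not determined the exact logarithmic factors, nor a formula for an arbitrary sigmoid when $r>n/2$.

## REFERENCES

Attali, J.-G. (2026). Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *J. Machine Learning Research* 18.

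Candès, E. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6.

Cohen, A., & G. Migliorati (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.

DeVore, R., & G. Lorentz (1993). *Constructive Approximation*. Springer.

Fu, Z., & Y. Wang (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Hornik, K., M. Stinchcombe, & H. White (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2.

Kreinovich, V., & O. Sirisaengtaksin (1993). 3-layer neural networks are universal approximators for functionals and for control strategies. *Neural, Parallel and Scientific Computations* 1.

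Krieg, D. (2019). Optimal Monte Carlo methods for L²-approximation. *Constr. Approx.* 49.

Leshno, M., V. Lin, A. Pinkus, & S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Maiorov, V., & R. Meir (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13.

Mao, T., J. Siegel, & J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Mhaskar, H. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

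Piuri, V. (2001). Analysis of fault tolerance in artificial neural networks. *J. Parallel Distrib. Comput.* 61.

Siegel, J., & J. Xu (2021). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. arXiv:2101.12365.

Sirisaengtaksin, O., & V. Kreinovich (1993). Neural networks that are not sensitive to the imprecision of hardware neurons. *Interval Computations*.

Sonoda, S., & N. Murata (2017). Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.* 43.

Uchizawa, K., R. Douglas, & W. Maass (2006). On the computational power of threshold circuits with sparse activity. *Neural Computation* 18.

Yang, Y., & D.-X. Zhou (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.
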